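# Limits and Synthesis of Sparse LTI Integral Controllers for Strongly Coupled Gaussian Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical low-gain integral controller inverts the DC gain of the plant, and so connects every error to every input. We determine the cost of using fewer connections when the DC gain is $G=\alpha I+\Gamma$, where $\Gamma$ is a large $p\times p$ matrix with independent $\mathcal N(0,1/p)$ entries. The controller may be any network of $N$ scalar LTI filters of any order, wired and tuned with full knowledge of $G$. For fixed $0\le\alpha<1$ and $2p\le N\le p^{2-\epsilon}$, we show that with high probability the optimal mixed-sensitivity cost of the slow dynamics is $\exp((p^2/N)^{1/6+o(1)})$. If the closed-loop peak is held to a sufficiently large fixed power of $p$, the optimal ratio of roll-off frequency to tracking bandwidth is $\exp((p^2/N)^{1/4+o(1)})$. The lower bounds also hold for $N=p$, and hence for fully decentralized control under every pairing. The upper bounds are attained by identical lag compensators and one centralized block of size about $\sqrt N$. For $\alpha>1$ the obstruction disappears.

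**Index Terms:** Integral control, decentralized control, fundamental limitations, $\mathcal H_\infty$ control, random matrices.

## I. Introduction

Large stable processes are commonly regulated by many slow integral loops which exchange little information. When the loops interact strongly, a designer needs to know how much performance this architecture gives up, and how much can be recovered by better pairing, additional links, or higher-order compensation.

The centralized problem is well understood. If a stable plant has invertible DC gain $G$, the controller $\varepsilon G^{-1}/s$ achieves regulation for small $\varepsilon>0$ [2], [3]. On the slow time scale, the plant acts as the static map $e=Gu+w$. Simpson-Porco [1] used this reduction to treat nonlinear plants and to design integral gains by $\mathcal H_\infty$ optimization. One motivation was that $G^{-1}$ is typically dense. On a small random example in [1, Sec. IV-A], a block-decentralized gain showed little sensitivity peaking. Here we ask what structured controllers can achieve as the number of loops grows.

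Classical decentralized control theory settles existence: stabilization is possible in the absence of unstable fixed modes [4], [5]. Under a condition on minors, integral loops can be closed sequentially, using one time scale per loop [6]. DC gain conditions for tolerance of detuning are studied in [7], [8].

Quantitative limitations are known in terms of the relative gain array [9], and for strings and lattices [10], [11]. There are also worst-case plants whose static stabilizing gains require exponentially many bits [12]. These results do not give the optimal performance when the designer chooses both the wiring and the controller order, and we are not aware of earlier matching bounds for that problem.

*Contributions:* We solve this problem, up to logarithmic factors in the exponent, for May's model of random interactions [13]. Let $M\ge p$ bound the closed-loop peak, and let $e^T$ be the ratio of roll-off frequency to tracking bandwidth. In Section III we prove that, for a strongly coupled plant and with high probability, every LTI controller with $N$ links satisfies
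$$(T+\log M)^2\log M\ \ge\ c\,p/\sqrt N .$$
In Section IV we construct controllers which attain this bound up to a factor $O(\log p)$, provided $N\ge2p$ and $M$ exceeds a fixed power of $p$. We then apply both results to a full-order plant with no low-gain restriction. Its centralized $\mathcal H_\infty$ cost is bounded independently of $p$, while its optimal cost with $2p$ links is $\exp(p^{1/6+o(1)})$.

### A. Notation

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms, and $\mathrm{col}(X,Y)$ for vertical concatenation. The positive constants $c,C$ depend at most on $\alpha$ and may change between occurrences. The dimension $p$ is always sufficiently large. *With high probability* (w.h.p.) means with probability tending to one as $p\to\infty$.

## II. Problem Setup and Assumptions

Consider the slow time-scale loop $e=Gu+w$, $u=-K(s)e$. Its sensitivity and control sensitivity are
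$$S=(I+GK)^{-1},\qquad Y=KS,\qquad\text{so that}\quad S+GY=I. \tag{1}$$

To describe the controller, take a directed graph with $p$ input nodes, $p$ separate output nodes, any number of internal nodes, and at most $N$ edges. No edge enters an input node. Each edge multiplies its signal by a scalar weight, and each non-input node sums its incoming signals. With $W$ the weighted adjacency matrix, the network realizes the input-to-output block of $(I-W)^{-1}$, whenever this inverse exists.

We call this block an *$N$-link matrix* if the weights are complex numbers, and an *$N$-link controller* if they are real-rational functions of $s$. Both classes are closed under multiplication by a scalar weight.

**Assumption II.1 (Plant and Controller).**

- **(A1)** $G=\alpha I+\Gamma$, where $\alpha\ge0$ is fixed and $\Gamma\in\mathbb R^{p\times p}$ has independent $\mathcal N(0,1/p)$ entries.
- **(A2)** $K$ is an $N$-link controller with $p\le N\le p^2$. Its graph and weights may depend on $G$, and the orders of the weights are unrestricted.

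We will use the standard fact that $\|\Gamma\|\le3$ w.h.p. [14].

**Example II.2 (Architectures).** A fully decentralized controller has $N=p$, whatever its pairing. A block-decentralized controller with $q\times q$ blocks has $N=pq$. Sparse decouplers, cascades, and multi-hop networks with internal feedback are also covered. □

For $M\ge1$ and $T\ge0$, we say that $K$ *achieves* $(M,T)$ if $S$ and $Y$ are stable and
$$\|S(s)\|\le M\min\{1,e^T|s|\},\qquad \|Y(s)\|\le M\min\{1,1/|s|\}\qquad(\operatorname{Re}s>0). \tag{2}$$
The first bound imposes integral action with corner frequency $e^{-T}$. The second normalizes the roll-off frequency to one. For $T=0$, the least $M$ agrees within a constant factor with the mixed-sensitivity cost
$$\|\mathrm{col}((1+1/s)S,(1+s)Y)\|_{\mathcal H_\infty}.$$
The centralized design $G^{-1}/s$ achieves $T=0$ with $M=\max\{1,\|G^{-1}\|\}$, which is at most $p^3$ w.h.p. (see the proof of Lemma IV.1(a)).

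A design satisfying (2) transfers to any stable plant $P$ with $\|P(s)-G\|\le\beta|s|$ on the right half-plane. With the controller $K(s/\varepsilon)$, the two closed-loop maps are
$$S(s/\varepsilon)\Delta(s)^{-1},\quad Y(s/\varepsilon)\Delta(s)^{-1},\qquad \Delta(s)=I+(P(s)-G)Y(s/\varepsilon), \tag{3}$$
and $\|\Delta(s)-I\|\le\beta M\varepsilon$.

## III. A Trade-Off Between Links, Speed, and Peaking

Our main result is the following.

**Theorem III.1 (Achievable Performance with $N$ Links).** *Assume (A1)–(A2) with $0\le\alpha<1$. There are constants $c_\star,C_\star>0$, depending only on $\alpha$, such that w.h.p. the following hold simultaneously for all $N$, all $T\ge0$ and all $M\ge p$. Write $L=\log M$.*

*(i) If an $N$-link controller achieves $(M,T)$, then*
$$(T+L)^2L\ge c_\star\,p/\sqrt N .$$

*(ii) If $N\ge2p$, $L\ge C_\star\log p$, and*
$$(T+L)^2L\ge C_\star\,p\log p/\sqrt N ,$$
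*then an $N$-link controller achieves $(M,T)$. It can be chosen strictly proper and block diagonal, with one block of size $k=\lfloor\sqrt{N/2}\rfloor$ and $p-k$ identical scalar blocks.*

Two special cases are worth recording before the proof. Fix $\epsilon>0$, let $2p\le N\le p^{2-\epsilon}$, and set $\nu=p^2/N$. For $T=0$, the optimal cost satisfies
$$c\,\nu^{1/6}\le\log M_{\rm opt}\le C\,\nu^{1/6}(\log p)^{1/3}.$$
For $M=p^q$ with fixed $q\ge\max\{1,C_\star\}$, the optimal $T$ satisfies
$$c\,\nu^{1/4}/\sqrt{q\log p}\le T_{\rm opt}\le\nu^{1/4}.$$
Part (i) also shows that polynomial bounds on both $M$ and $e^T$ require at least a constant times $p^2/(\log p)^6$ links.

The threshold $\alpha=1$, which is May's stability threshold, cannot be raised.

**Proposition III.2 (Weak Coupling).** *Under (A1) with $\alpha>1$, the controller $K=I/s$ achieves $(C,0)$ w.h.p.*

*Proof.* For each fixed $j$, we have $\|\Gamma^j\|\le j+2$ w.h.p. [15]. Choose $j$ with $j+2<\alpha^j$. The Neumann series then gives $\|(sI+G)^{-1}\|\le C/|s+\alpha|$ for $\operatorname{Re}s\ge0$, and (2) follows. □

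From now on $0\le\alpha<1$. The rest of this section proves part (i).

The argument has two parts. First, $N$ parameters cannot move a closed-loop determinant far from its typical size. Second, the logarithm of the typical size is strictly subharmonic wherever loops are being closed, whereas the determinant in (1) is constant. A similar comparison is used to estimate hole probabilities of random analytic functions [16]. The probabilistic estimate is made on the set of possible *values* $K(s)$, which is why the controller order plays no role.

### A. Concentration of Determinants

Call a pair $(X,Y)$ of complex $p\times p$ matrices a *frame* if $\mathrm{col}(X,Y)$ has rank $p$. For $v>0$ define
$$\Lambda_v(X,Y)=\max_{t\ge0}\ \big[\log\det(X^*X+vtY^*Y)-pt\big].$$
The derivative of the log-determinant in $t$ lies in $[0,p/t]$. The maximum is therefore attained in $[0,1]$, and restricting $t$ to $[1/p,1]$ lowers it by at most one.

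The function $\Lambda_v$ is continuous on frames. Replacing $(X,Y)$ by $(XR,YR)$, with $R$ invertible, adds $\log|\det R|^2$ to it. Since $\log(1+x)\le x$, we also have
$$\Lambda_v(X,Y)\ge\log|\det X|^2,\quad\text{with equality if }\|YX^{-1}\|^2\le1/v. \tag{4}$$

**Lemma III.3 (One Frame).** *Fix a frame $(X,Y)$ and $\tau>0$, and let $\ell=\log(1+1/\tau)$. For every $x>0$,*
$$\mathbb P\big\{|\Lambda_\tau(X+\Gamma Y,Y)-\Lambda_{1+\tau}(X,Y)|>x+2\ell+3\log p\big\}\le2e^{-x^2/(8\ell)}.$$

*Proof. Step #1 (Second moment).* Define
$$D_v(X,Y)=\int_0^\infty\det\!\big(X^*X+\tfrac{vr}{p}Y^*Y\big)e^{-r}\,dr .$$
By Cauchy–Binet, $\det(X^*X+tY^*Y)=\sum_{j=0}^pc_jt^j$, where $c_j$ is the sum of the squared moduli of the minors formed from $p-j$ rows of $X$ and $j$ rows of $Y$.

Expand $\det(X+\sqrt v\,\Gamma Y)$ multilinearly in its rows. The resulting monomials in the entries of $\Gamma$ are orthogonal. Those of degree $j$ have second moment $p^{-j}$, and each minor counted in $c_j$ accompanies exactly $j!$ of them. Hence
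$$\mathbb E|\det(X+\sqrt v\,\Gamma Y)|^2=\sum_jc_j\,j!\,(v/p)^j=D_v(X,Y). \tag{5}$$
Formulas of this type are known; see [17].

We have $\max_tt^je^{-pt}=(j/ep)^j$ and $(j/e)^j\le j!\le e\sqrt p\,(j/e)^j$. Comparing the $p+1$ terms of (5) with their individual maxima gives
$$0\le\log D_v-\Lambda_v\le3\log p. \tag{6}$$

*Step #2 (Gradient bound).* Let $H=X+\Gamma Y$, so that $(H,Y)$ is a frame. For $r>0$ put $R_r=(H^*H+\frac{vr}pY^*Y)^{-1}$ and $f(r)=\det R_r^{-1}$. The derivative of $\log f(r)$ with respect to $\Gamma$ in a direction $B$ is $2\operatorname{Re}\operatorname{tr}(YR_rH^*B)$. Since $H^*H\preceq R_r^{-1}$,
$$\|\nabla_\Gamma\log f(r)\|_F^2\le4\|YR_rH^*\|_F^2\le4\operatorname{tr}(YR_rY^*)=\frac{4p}{v}\,\frac{f'(r)}{f(r)} .$$
Average this against the probability density $f(r)e^{-r}/D_v(H,Y)$. Integration by parts gives $\int_0^\infty f'e^{-r}dr=D_v-f(0)\le D_v$. By Jensen's inequality,
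$$\|\nabla_\Gamma\log D_v(X+\Gamma Y,Y)\|_F^2\le4p/v. \tag{7}$$

*Step #3 (Martingale).* Let $\Gamma_t$ have independent Brownian entries of variance $t/p$, with $\Gamma_1=\Gamma$. By (5),
$$U_t=D_{1+\tau-t}(X+\Gamma_tY,Y),\qquad0\le t\le1,$$
is a positive martingale. Itô's formula gives $\log(U_1/U_0)=\mathcal M_1-\frac12\langle\mathcal M\rangle_1$, where $d\mathcal M=dU/U$. By (7),
$$\langle\mathcal M\rangle_1\le\int_0^1\frac{4\,dt}{1+\tau-t}=4\ell .$$
The exponential martingale inequality yields $\mathbb P\{|\mathcal M_1|>x\}\le2e^{-x^2/(8\ell)}$, and (6) completes the proof. □

**Lemma III.4 (All Controller Values).** *Let $\mathcal K$ be either the set of $N$-link matrices, with $p\le N\le p^2$, or the set of complex multiples of $I$, in which case put $N=1$. Let $M\ge p$ and $\tau=M^{-2}$. Outside an event of probability at most $2M^{-N}$, the bound $\|\Gamma\|\le3$ implies*
$$|\Lambda_\tau(R+GY,Y)-\Lambda_1(R+\alpha Y,Y)|\le C\sqrt N\log M \tag{8}$$
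*for all $K\in\mathcal K$ and all invertible $R$, where $Y=KR$.*

*Proof. Step #1 (A finite net).* Let $\Pi_K$ be the orthogonal projection onto the range of $\mathrm{col}(I,K)$. We use Warren's bound in the form given in [18]: $m\ge n$ real polynomials of degree at most $D$ in $n$ variables have at most $(8eDm/n)^n$ sign patterns, zeros included.

After isolated internal nodes are deleted, an $N$-link graph has at most $4N$ nodes. There are thus at most $p^{CN}$ graphs. Fix one. By Cramer's rule, the real and imaginary parts of the entries of $\Pi_K$ are rational functions of at most $2N$ real variables. They have degree at most $8Np$, and a common denominator which is positive wherever $K$ is defined.

Compare each of these functions with every point of a grid of mesh at most $M^{-3}/(4p)$ in $[-1,1]$. This involves at most $Cp^3M^3$ polynomials, and two projections with the same sign pattern differ by at most $M^{-3}$ in norm. Choosing one matrix for each graph and pattern gives a deterministic set $\mathcal K_0\subset\mathcal K$ with at most $M^{CN}$ elements. Every $K\in\mathcal K$ has some $K'\in\mathcal K_0$ with $\|\Pi_K-\Pi_{K'}\|\le M^{-3}$. For multiples of $I$, the same argument applies with two real variables.

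*Step #2 (Passing to the net).* The quantity
$$\mathcal D(K)=\Lambda_\tau(R+GY,Y)-\Lambda_{1+\tau}(R+\alpha Y,Y)$$
does not depend on $R$. Choose $R$ so that $Z=\mathrm{col}(R,Y)$ has orthonormal columns. Then $Z'=\Pi_{K'}Z$ is a basis for the range of $\Pi_{K'}$, and $\|Z-Z'\|\le M^{-3}$.

For $t\in[1/p,1]$, the determinants appearing in $\mathcal D$ are the Gram determinants of $\Phi Z$, where
$$\Phi=\begin{bmatrix}I&G\\0&\sqrt{\tau t}\,I\end{bmatrix}\quad\text{or}\quad\Phi=\begin{bmatrix}I&\alpha I\\0&\sqrt{(1+\tau)t}\,I\end{bmatrix}.$$
Both matrices have condition number at most $CM^{3/2}$. Thus $|\Phi Z'x|=(1+O(M^{-3/2}))|\Phi Zx|$ uniformly in $x$, and each log-determinant changes by $O(pM^{-3/2})$. It follows that $|\mathcal D(K)-\mathcal D(K')|\le C$.

Apply Lemma III.3 at each point of $\mathcal K_0$, with $\ell\le3\log M$ and with $x$ a sufficiently large multiple of $\sqrt N\log M$. The union bound gives the stated probability. Finally, $0\le\Lambda_{1+\tau}-\Lambda_1\le p\tau\le1$. □

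### B. Proof of the Lower Bound

We prove a stronger statement, which needs tracking and roll-off at only two real points.

**Proposition III.5 (Two-Point Bound).** *W.h.p. the following holds for all $N\in[p,p^2]$, all $M\ge p$ and all $a,b>0$. If an $N$-link controller satisfies $\|Y(s)\|\le M$ on $\operatorname{Re}s>0$, together with*
$$\|S(a)\|\le(1-\alpha)/10,\qquad\|Y(b)\|\le1/4,$$
*then $(1+|\log(b/a)|)^2\log M\ge c\,p/\sqrt N$.*

*Proof.* W.h.p. $\|\Gamma\|\le3$, and (8) holds for all $N\in[p,p^2]$ and all powers of two $M\ge p$. We work on this event and round $M$ up to a power of two.

*Step #1 (A nearly constant potential).* Put $X=S+\alpha Y$. By (1), $X+\Gamma Y=I$, so $(X(s),Y(s))$ is a frame depending holomorphically on $s$. Define
$$\varphi_s(t)=\tfrac1p\log\det(X^*X+tY^*Y)-t,\qquad\psi(s)=\max_{t\ge0}\varphi_s(t).$$
For all but finitely many $s$, $K(s)$ is an $N$-link matrix and $S(s)$ is invertible. Apply (8) with $R=S(s)$, noting that $\Lambda_\tau(I,Y)=0$ by (4). By continuity, on the whole open right half-plane,
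$$|\psi(s)|\le\delta:=C\sqrt N\log M/p. \tag{9}$$

*Step #2 (Strong concavity).* Simultaneous diagonalization of $X^*X$ and $Y^*Y$ by congruence gives
$$\varphi_s'(t)=m(t)-1,\qquad m(t)=\frac1p\sum_{i=1}^p\frac1{\kappa_i+t},$$
where the $\kappa_i\in[0,\infty]$ are the generalized eigenvalues of this pair. The maximizer $\theta(s)\in[0,1]$ is unique, and hence continuous in $s$. We claim that
$$\psi(s)\ge\varphi_s(t)+\tfrac14(\theta(s)-t)^2\qquad(0\le t\le1). \tag{10}$$
This is immediate if $Y(s)=0$. Otherwise Cauchy–Schwarz gives $-m'\ge m^2$, that is, $(1/m)'\ge1$. Also $m(\theta)\le1$, with equality if $\theta>0$. Consequently $\varphi_s'(t)\ge\theta-t$ for $0<t<\theta$, and $\varphi_s'(t)\le-(t-\theta)/2$ for $\theta<t\le1$. Integration gives (10).

*Step #3 (Endpoints).* At $s=b$ we have $|Xx|=|x-\Gamma Yx|\ge|x|/4\ge|Yx|$. Thus all $\kappa_i\ge1$, and $\theta(b)=0$.

At $s=a$, equation (1) and $\|G\|\le4$ give $|x|\le5|Yx|$, so $|Xx|\le\frac{1+\alpha}2|Yx|$. Thus all $\kappa_i\le(1+\alpha)/2$, and $\theta(a)\ge(1-\alpha)/2$.

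*Step #4 (Slow variation of $\theta$).* Use the coordinate $z=\log s$, which ranges over the strip $|\operatorname{Im}z|<\pi/2$. For fixed $t$, the determinant in $\varphi_s(t)$ is a sum of squared moduli of holomorphic minors. Hence $\varphi_s(t)$ is subharmonic in $z$.

Let $z_j$ be real, let $\theta_j=\theta(e^{z_j})$, and let $\mathbb D_j$ be the unit disc centred at $z_j$. Average (10) over $\mathbb D_j$ with $t=\theta_j$. The average of $\varphi_s(\theta_j)$ is at least its value $\psi(e^{z_j})$ at the centre, so (9) gives
$$\frac1\pi\int_{\mathbb D_j}(\theta-\theta_j)^2\,dA\le8\delta .$$
Two unit discs whose centres are at most one apart share more than a third of their area. The triangle inequality in $L^2$ on the overlap therefore gives $|\theta_j-\theta_{j+1}|\le10\sqrt\delta$ whenever $|z_j-z_{j+1}|\le1$. Joining $\log a$ to $\log b$ by such steps,
$$(1-\alpha)/2\le10\,(1+|\log(b/a)|)\sqrt\delta .$$
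Squaring and substituting (9) proves the claim. □

*Proof of Theorem III.1(i).* By (2), Proposition III.5 applies with $a=(1-\alpha)e^{-T}/(10M)$ and $b=4M$. For these values, $1+|\log(b/a)|\le C(T+L)$. □

**Remark III.6 (Nonlinear Designs).** The bound also constrains the contraction certificates of [1]. Suppose that the reduced dynamics linearize at an equilibrium to $\dot\eta=-GK_0\eta$, where $K_0$ is realized by $N$ links with real weights and $\|K_0\|\le1$. Suppose that they contract at rate $\rho$ in a norm satisfying $|x|\le\|x\|_{\rm s}\le\chi|x|$. Then $\|(sI+GK_0)^{-1}\|\le\chi/\rho$ on the right half-plane, so $K_0/s$ achieves $(1+4\chi/\rho,0)$. Whichever norm is used, Theorem III.1(i) gives
$$\log\max\{p,\,1+4\chi/\rho\}\ge c\,(p^2/N)^{1/6}.\qquad\square$$

## IV. Synthesis of Near-Optimal Sparse Controllers

As in [5], we close most channels with simple feedback and stabilize the result through one remaining channel, here of size $k$. The simple feedback is a ladder of $J$ lag sections, similar to those used to approximate fractional integrators [19]. It leaves about $p/J^2$ unstable modes in each unit interval of log-frequency. We will show that the $k\times k$ block can handle these intervals separately, with a peak exponential only in the number of modes per interval and per input.

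### A. The Lag Ladder

For an integer $8\le J\le\sqrt p$, let
$$\xi(s)=\frac1J\sum_{j=1}^J\frac{s}{s+e^{-j}},\qquad h=\frac4J,\qquad\Omega_r=\{\xi\in\mathbb C:\operatorname{dist}(\xi,[0,1])\le rh\}.$$
For $\operatorname{Re}s\ge0$, the $j$th summand lies in the disc with diameter $[0,1]$. Its imaginary part has modulus at most $\min\{|s|e^j,(|s|e^j)^{-1}\}$, and these bounds sum to less than four. Hence
$$\xi(s)\in\Omega_1,\qquad|\xi(s)|\le\min\{1,e^J|s|\},\qquad|1-\xi(s)|\le\min\{1,1/|s|\}. \tag{11}$$

We now treat $\xi$ as the independent variable. Closing every loop with the gain $(1-\xi)/\xi$ produces the pencil
$$A(\xi)=\xi I+(1-\xi)G .$$
It is singular at the points $\xi_j=\lambda_j/(\lambda_j-1)$, where the $\lambda_j$ are the eigenvalues of $G$. Almost surely no $\lambda_j$ equals one.

**Lemma IV.1 (Spectrum of the DC Gain).** *W.h.p. the following hold.*

*(a) $\|G\|\le4$ and $\|G^{-1}\|\le p^3$.*

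*(b) The eigenvalues are at least $p^{-C}$ apart, and $G=V\operatorname{diag}(\lambda_j)V^{-1}$ with $\|V\|,\|V^{-1}\|\le p^C$.*

*(c) Every disc of radius $\rho$ contains at most $C(p\rho^2+\log p)$ eigenvalues.*

*Proof.* (a) The first bound follows from $\|\Gamma\|\le3$. Conditionally on the other rows, the distance from a row of $G$ to their span is the modulus of a Gaussian variable with variance $1/p$. All these distances exceed $p^{-2}$ w.h.p. Their reciprocals are the column norms of $G^{-1}$.

(b) It is proved in [20] that w.h.p. a real Gaussian matrix $\Gamma$ has minimum eigenvalue gap at least $p^{-C}$ and eigenvector condition number at most $p^C$. Adding $\alpha I$ changes neither quantity.

(c) Direct maximization gives $\Lambda_1(\zeta I,I)=p\,\Psi(\zeta)$, where $\Psi(\zeta)=|\zeta|^2-1$ for $|\zeta|\le1$ and $\Psi(\zeta)=\log|\zeta|^2$ otherwise. Apply Lemma III.4 with $K=z^{-1}I$, $R=zI$, and $M$ a large fixed power of $p$. By (4), and by continuity at $z=0$,
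$$\log|\det(zI+G)|^2\le p\,\Psi(z+\alpha)+C\log p\qquad(z\in\mathbb C).$$
If $-z$ is at least $p^{-2}$ from the spectrum, then (b) gives equality in (4). At such points the reverse bound holds as well, with $-C\log p$.

Any disc of radius $\rho$ lies in a disc of radius $\rho'=\rho+1/p$ whose centre is at least $p^{-2}$ from the spectrum. The distributional Laplacian of $\Psi$ is at most four. Its mean over a circle of radius $2\rho'$ therefore exceeds its central value by at most $4\rho'^2$. Jensen's formula on that circle bounds the number of eigenvalues by $(4p\rho'^2+C\log p)/(2\log2)$. □

### B. Stabilizability Through $k$ Inputs

Let $E=\mathrm{col}(I_k,0)\in\mathbb R^{p\times k}$. For each $\xi_i\in\Omega_2$, define the *window*
$$\mathcal I_i=\{j:\xi_j\in\Omega_2,\ |\operatorname{Re}(\xi_j-\xi_i)|\le5h\}.$$
We have
$$|\lambda_i-\lambda_j|=|1-\lambda_i|\,|1-\lambda_j|\,|\xi_i-\xi_j|\le25|\xi_i-\xi_j|.$$
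By Lemma IV.1, the $\xi_j$ are thus at least $p^{-C}$ from each other and from zero. Moreover, every window has at most $dk/4$ elements, where
$$d=\big\lceil C_1(p/J^2+\log p)/k\big\rceil \tag{12}$$
and $C_1$ is a sufficiently large constant.

**Lemma IV.2 (Bounded Bézout Identity).** *W.h.p., for all integers $\lfloor\sqrt p\rfloor\le k\le p$ and $8\le J\le\sqrt p$, there are a real polynomial matrix $F$ and a real-rational matrix $U$ such that*
$$AU+\xi EF=I,\qquad\|U(\xi)\|\le p^{Cd}\ \text{ on }\Omega_1. \tag{13}$$

*Proof. Step #1 (Randomizing the inputs).* Take a $p\times p$ standard Gaussian matrix independent of $G$, and let $B$ consist of its first $k$ columns. Its QR factorization gives $B=OER_k$, where $O$ is orthogonal and does not depend on $k$. If $AU+\xi BF=I$, then the pair $(O^{\mathsf T}UO,\,R_kFO)$ solves (13) for $O^{\mathsf T}GO$, which has the same law as $G$. It therefore suffices to prove the lemma with $B$ in place of $E$.

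Condition on a matrix $G$ satisfying Lemma IV.1. Let $w_j^{\mathsf T}$ be the rows of $V^{-1}$, and put $b_j=B^{\mathsf T}w_j$. W.h.p. $\|B\|\le3\sqrt p$ and $|b_j|\ge p^{-C}$ for all $j$ and $k$. The second bound follows from Gaussian anti-concentration for the first coordinate of $b_j$.

*Step #2 (One window).* Fix a window $\mathcal I$ of size $n\le dk/4$. For $x\in\mathbb C^{\mathcal I}$, let $H(x)$ be the $p\times d$ matrix with columns $\sum_{j\in\mathcal I}x_j\xi_j^lw_j$, for $0\le l<d$. We claim that, outside a further event of probability $p^{-k}$,
$$\|B^{\mathsf T}H(x)\|_F\ge p^{-Cd}\qquad\text{for all }|x|=1. \tag{14}$$
This is a singular value bound for a random block Krylov matrix. The division into two cases below follows [21]. Call a coordinate *large* if its modulus is at least $\delta_0=p^{-C_2d}$, and recall that $|\xi_j|\le2$ on $\Omega_2$.

Suppose first that $x$ has fewer than $d$ large coordinates. Let $x_{j_0}$ be its largest coordinate, so that $|x_{j_0}|\ge p^{-1/2}$. Let $q$ be the monic polynomial whose roots are the $\xi_j$ belonging to the other large coordinates. Then $\deg q<d$, and
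$$\Big|\sum_jx_jq(\xi_j)b_j\Big|\ge p^{-Cd}-\delta_0\,p^{Cd},$$
with $C$ independent of $C_2$. The vector on the left is $B^{\mathsf T}H(x)$ applied to the coefficient vector of $q$, whose norm is at most $3^d$. Fixing $C_2$ sufficiently large gives (14) for all such $x$.

Suppose next that $x$ has at least $d$ large coordinates. By Lagrange interpolation, the Vandermonde matrix of $d$ of the corresponding nodes has an inverse of norm at most $p^{Cd}$. Together with Lemma IV.1(b), this shows that all $d$ singular values of $H=H(x)$ are at least some $\sigma=p^{-Cd}$.

Since $\operatorname{Re}(HH^*)\succeq\frac12HH^*$, the real matrix $\operatorname{Re}(HH^*)$ has at least $d$ eigenvalues of size $\sigma^2/2$ or more. The $k$ columns of $B$ are independent, so for every $\omega>0$,
$$\mathbb P\{\|B^{\mathsf T}H(x)\|_F\le2\omega\}\le(3\omega/\sigma)^{dk}.$$
When $\|B\|\le3\sqrt p$, the map $x\mapsto B^{\mathsf T}H(x)$ has Lipschitz constant at most some $L_0=p^{Cd}$. For $\omega\le L_0$, the unit vectors in the present case have an $(\omega/L_0)$-net, consisting of such vectors, of size at most $(3L_0/\omega)^{2n}$. As $2n\le dk/2$, the probability that any vector in this case has $\|B^{\mathsf T}H(x)\|_F\le\omega$ is at most
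$$(27L_0\omega/\sigma^2)^{dk/2}.$$
Taking $\omega=\sigma^2/(27L_0p^2)$ proves (14). There are at most $p^3$ choices of $(k,J,i)$, so w.h.p. (14) holds for all of them.

*Step #3 (Joining the windows).* By duality, (14) provides for each $\xi_i\in\Omega_2$ a $\mathbb C^k$-valued polynomial $f_i$ of degree less than $d$ such that
$$b_j^{\mathsf T}f_i(\xi_j)=\delta_{ij}\quad(j\in\mathcal I_i),\qquad|f_i|\le p^{Cd}\ \text{ on }\Omega_2 .$$
Multiply $f_i$ by $\exp(-\mu(\xi-\xi_i)^2/h^2)$. On $\Omega_2$ we have $|\operatorname{Im}(\xi-\xi_i)|\le4h$, so this factor has modulus at most $e^{16\mu}$. At nodes of $\Omega_2$ outside the window, its modulus is at most $e^{-9\mu}$.

Take $\mu$ to be a sufficiently large multiple of $d\log p$, and then replace each product by a sufficiently long Taylor polynomial $\tilde f_i$. The matrix $[b_j^{\mathsf T}\tilde f_i(\xi_j)]$, indexed by all nodes in $\Omega_2$, is then within $1/2$ of the identity in norm. Applying its inverse yields polynomials $\phi_i$ with
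$$b_j^{\mathsf T}\phi_i(\xi_j)=\delta_{ij}\quad(\xi_i,\xi_j\in\Omega_2),\qquad|\phi_i|\le p^{Cd}\ \text{ on }\Omega_2 .$$

*Step #4 (The identity).* Set
$$F=\sum_{\xi_i\in\Omega_2}\phi_iw_i^{\mathsf T}/\xi_i,\qquad U=A^{-1}(I-\xi BF).$$
We have $w_j^{\mathsf T}A=a_jw_j^{\mathsf T}$, where
$$a_j(\xi)=(1-\lambda_j)(\xi-\xi_j)=1-(1-\xi)(1-\lambda_j).$$
For $\xi_j\in\Omega_2$, the row $w_j^{\mathsf T}(I-\xi BF)$ vanishes at $\xi_j$. Thus $U$ has no pole in $\Omega_2$.

Choose $r\in[1,2]$ so that $\partial\Omega_r$ is at least $h/(4p)$ from every $\xi_j$. On this curve, $|a_j|\ge1/2$ if $|1-\lambda_j|\le1/4$, and $|a_j|\ge h/(16p)$ otherwise. Hence $\|A^{-1}\|\le p^C$ and $\|U\|\le p^{Cd}$ on $\partial\Omega_r$. The maximum principle extends the bound on $U$ to $\Omega_1$.

Finally, average $F(\xi)$ with $\overline{F(\bar\xi)}$, and likewise $U$. This makes the coefficients real and preserves both the identity and the bound. □

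### C. Construction of the Controller

*Proof of Theorem III.1(ii). Step #1 (Parameters).* Let
$$k=\lfloor\sqrt{N/2}\rfloor,\qquad J=\min\{\lfloor T+L/2\rfloor,\lfloor\sqrt p\rfloor\}.$$
These lie in the ranges of Lemma IV.2, and $e^J\le e^TM^{1/2}$. If $J=\lfloor\sqrt p\rfloor$, then (12) gives $d\le C$. Otherwise $J\ge(T+L)/4$. In both cases the hypotheses of the theorem give
$$d\log p\le C\Big(\frac{p\log p}{(T+L)^2\sqrt N}+\log p\Big)\le\frac{2C}{C_\star}L. \tag{15}$$

*Step #2 (The centralized block).* Apply Lemma IV.2 to $G$, and also to $G^{\mathsf T}$, which has the same law. After transposing the second identity and absorbing its factor $\xi$ into $F_2$, we have
$$AU_1+\xi EF_1=I,\qquad U_2A+F_2E^{\mathsf T}=I .$$
Define the $k\times k$ matrices
$$Q=F_1AF_2,\qquad\Theta=Q\,(I-\xi E^{\mathsf T}A^{-1}EQ)^{-1}.$$
The inverse exists as a rational matrix, because the matrix being inverted equals $I$ at $\xi=0$. Direct multiplication and the two Bézout identities give
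$$Z:=(A+\xi E\Theta E^{\mathsf T})^{-1}=A^{-1}-\xi A^{-1}EQE^{\mathsf T}A^{-1}=U_1+U_2-U_1AU_2 .$$
The middle expression shows that $Z(0)=G^{-1}$. The last shows that $\|Z\|\le p^{Cd}$ on $\Omega_1$.

*Step #3 (The closed loop).* Put
$$Y=(1-\xi)Z,\qquad S=I-GY=\xi\,(I+E\Theta E^{\mathsf T})Z .$$
Since $S=I$ at $\xi=1$, the rational matrix $S$ is invertible. The controller
$$K=YS^{-1}=\frac{1-\xi}{\xi}\,\operatorname{diag}\big((I_k+\Theta)^{-1},\,I_{p-k}\big),\qquad\xi=\xi(s),$$
has closed-loop maps $S$ and $Y$. It is real-rational, it vanishes at $s=\infty$, and it uses at most $k^2+p\le N$ links.

Since $S$ vanishes at $\xi=0$ and $|\xi|\ge h$ on $\partial\Omega_1$, the maximum principle gives $\|S/\xi\|\le p^{Cd}$ on $\Omega_1$. By (11), both closed-loop maps are stable functions of $s$, and
$$\|S\|\le p^{Cd}\min\{1,e^J|s|\},\qquad\|Y\|\le p^{Cd}\min\{1,1/|s|\}.$$
For $C_\star$ sufficiently large, (15) gives $p^{Cd}\le M^{1/2}$. Together with $e^J\le e^TM^{1/2}$, this proves (2). □

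### D. Application to a Full-Order Plant

In (2), the roll-off is imposed by the designer. A right half-plane zero imposes a comparable limit by itself. Consider the stable inverse-response plant
$$P(s)=g(s)G,\qquad g(s)=\frac{1-s}{(1+s)^2},$$
and let $\gamma_N$ be the infimum of
$$\big\|(1+1/s)(I+PK)^{-1}\big\|_{\mathcal H_\infty}$$
over all internally stabilizing $N$-link controllers. Neither gain nor order is restricted.

The centralized controller $G^{-1}/(2s)$ gives $p$ identical scalar loops with the Hurwitz characteristic polynomial $2s^3+4s^2+s+1$. Its cost is therefore an absolute constant.

**Corollary IV.3 (Cost of Sparsity).** *Assume (A1) with $0\le\alpha<1$. W.h.p., for all $2p\le N\le p^2$,*
$$c\,(p^2/N)^{1/6}\le\log(p\gamma_N)\le C\big[(p^2/N)^{1/6}(\log p)^{1/3}+\log p\big].$$
*The lower bound also holds for $p\le N<2p$.*

*Proof.* Let $K$ have finite cost $\gamma$, and regard $gK$ as an $N$-link controller for the static plant $G$. Then $Y=gKS=G^{-1}(I-S)$. Internal stability makes $KS$ stable, so $Y(1)=0$. Consequently $S(1)=I$ and $\gamma\ge2$.

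We also have $\|S(s)\|\le\gamma\min\{1,|s|\}$. Proposition III.5 therefore applies with $M=p^3(1+\gamma)$, $a=(1-\alpha)/(10\gamma)$ and $b=1$. It gives $(\log p\gamma)^3\ge c\,p/\sqrt N$, which is the lower bound.

For the upper bound, apply Theorem III.1(ii) with $T=0$ and with $\log M$ a sufficiently large multiple of the bracket above. Since $\|P(s)-G\|\le12|s|$, formula (3) with $\varepsilon=1/(24M)$ gives a stabilizing controller of cost at most $2M(1+24M)$. □

## V. Conclusions

For strongly coupled Gaussian DC gains, the trade-off between links, speed and peaking in LTI integral control has been determined up to a factor $O(\log p)$ in the quantity $(T+\log M)^2\log M$. The lower bound holds for every wiring and every controller order. The matching design, which requires at least $2p$ links and allows a peak of at least a fixed power of $p$, combines a plant-independent lag ladder with one centralized block. The results are asymptotic, and the constants have not been optimized.

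Several questions remain open. We have not shown that strictly diagonal controllers attain the exponents $1/4$ and $1/6$. The critical case $\alpha=1$ and non-Gaussian interactions are not treated. Finally, the lower bound relies on time invariance. Time-varying decentralized controllers can signal through the plant [22], and their limits require a separate analysis.
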